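# How Much Memory Do Exact Decentralized Methods Need? Smooth versus Lipschitz Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time-invariant decentralized methods in which each of $N$ nodes evaluates finitely many derivatives of its objective at its current estimate in $\mathbb R^n$. We show that the memory needed for exact linear convergence depends on the regularity of the update.

Suppose that the update has a locally Hölder continuous derivative, that messages are functions of the stored states, and that the initialization uses only the local minimizers and derivatives there or at fixed points. If fewer than $n(N-1)$ auxiliary scalars are stored, then the state converges linearly, with exact limiting estimates, on only a meagre set of smooth strongly convex problems. This holds for derivatives of any order, and the count is attained.

In contrast, on every connected network with $N\ge4$ and diameter $D$, and for $n\ge2$, a globally Lipschitz first-order update with no auxiliary memory reaches accuracy $\epsilon$ in $O(D\sqrt\kappa\log(D\kappa R/\epsilon))$ rounds, where $\kappa$ is the condition number of the sum. It is designed from the graph and the curvature bounds, and starts from prescribed shifts of guesses within a known distance $R$ of the optimum.

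**Index Terms:** Distributed optimization, second-order methods, memory lower bounds, exact convergence.

## I. Introduction

Estimation in sensor networks, resource sharing, and learning from scattered data lead to a common task. Each node knows one function, and the nodes must find the minimizer of the sum by communicating with their neighbors.

The standard explicit methods with linear rates fall into two groups. In the first, a node stores only its estimate of the solution. Examples are Decentralized Gradient Descent (DGD) [2], [3], Network Newton (NN) [4], and the Decentralized Approximate Newton (DEAN) methods of Wei, Qu, Wu, Wang, and Lu [1]. With fixed parameters, these methods converge in general to a suboptimal point.

Methods in the second group remove this error by storing multipliers, past iterates, or gradient trackers. They include EXTRA [6], gradient tracking [7], [8], exact second-order methods [9], [10], and accelerated methods [11]–[13].

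Two impossibility results suggest that the additional storage is necessary. Qu and Li [8] rule out linear convergence for a family of continuous first-order updates without history that must converge from every initial state. Sundararajan, Van Scoy, and Lessard [14] rule out exactness for linear first-order methods with one state vector per node.

DEAN shows that these results do not settle the matter. It discretizes the zero-gradient-sum (ZGS) flow of [5], uses Hessians, and starts at the local minimizers. With suitable step-sizes it solves strongly convex quadratic problems exactly, at a linear rate, with no auxiliary memory. For other objectives its error bound shrinks only with the step-sizes, and [1] suggests that such a trade-off between speed and accuracy cannot be avoided. One may ask whether higher derivatives, or a better nonlinear coupling, would remove the error.

We answer this question for time-invariant methods that evaluate derivatives at the current estimates. The answer has two parts.

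1. **Smooth updates need memory.** Consider an update with a locally Hölder continuous derivative, initialized as in Section II-C, whose messages depend only on stored states. If its whole state converges linearly, with exact limiting estimates, on a non-meagre set of problems, then it stores at least $n(N-1)$ auxiliary scalars. No order of derivatives lowers this count, and a first-order method attains it. The trade-off suggested in [1] follows for every uniformly smooth family of such methods with less memory.

2. **Lipschitz updates need none.** For $N\ge4$, we construct a globally Lipschitz update in which a node stores and sends only its estimate and evaluates one gradient per round. Given the graph, curvature bounds, and a suitable initial state, it converges linearly to the exact optimum. For $n\ge2$, its rate has the same order as that of Nesterov's method run over a spanning tree with unlimited memory.

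Section II states the model. Section III develops the Lipschitz method. Section IV gives the results and compares them with earlier work, and Section V concludes. The proofs are in the appendix.

### A. Notation

The Euclidean norm is $\|\cdot\|$, the first coordinate vector is $e_1$, and $\mathrm i=\sqrt{-1}$. Bold letters stack the variables of all nodes, as in $\mathbf x=[x_1;\dots;x_N]$. The projection onto the closed ball of radius $r$ about the origin is $\operatorname{Proj}_r$. The list of the derivatives of $f$ at $x$ of orders $0,\dots,p$ is $J^pf(x)$.

## II. Problem Formulation

### A. Preliminaries

We call an update map *smooth* if it is differentiable and its derivative is locally Hölder continuous with some exponent $\alpha\in(0,1]$. Every twice continuously differentiable map qualifies.

A set is *meagre* if it is a countable union of nowhere dense sets. We use two classical facts:

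- In a complete metric space, the complement of a meagre set is dense (Baire's theorem).
- If a nonempty open subset of $\mathbb R^d$ maps continuously and injectively into $\mathbb R^m$, then $d\le m$ (invariance of domain).

### B. Optimization on Networked Systems

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. The goal is to solve
$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i\in\mathcal V}f_i(x),\tag{1}$$
where only node $i$ has access to $f_i$. We denote the solution by $x^*$. Our method requires the following.

**Assumption 1.** Each $f_i$ is differentiable, $f$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

The lower bound holds on a smaller class. Fix $0<\theta<\Theta$. Let $\mathcal F$ consist of all instances $\mathbf f=(f_1,\dots,f_N)$ of infinitely differentiable functions with $\theta I\preceq\nabla^2f_i\preceq\Theta I$. We give $\mathcal F$ the topology of uniform convergence of every derivative on compact sets, which is induced by a complete metric. For $\mathbf f\in\mathcal F$, let $x_i^*$ be the minimizer of $f_i$.

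### C. Methods of Finite Order

Node $i$ stores $z_i=[x_i;w_i]$, where $x_i\in\mathbb R^n$ is its estimate. The total dimension $m$ of the $w_i$'s is the *auxiliary memory*. A method of order $p\ge1$ has the form
$$z_i^{k+1}=\Phi_i\big(\mathbf z^k,\,J^pf_1(x_1^k),\dots,J^pf_N(x_N^k)\big),\qquad i\in\mathcal V,\tag{2}$$
where each $\Phi_i$ depends on at most $\delta\ge1$ of the $N$ derivative arguments.

If messages are functions of stored states, then $\delta=1$. Larger values cover methods that transmit fresh derivative information within an iteration, such as NN. For the lower bound, every node may see the whole state $\mathbf z^k$.

The initial state $\mathbf z^0$ may be any continuous function of $x_i^*$, $J^pf_i(x_i^*)$, and $J^pf_i(\xi_i)$, $i\in\mathcal V$, where the $\xi_i$'s are fixed points of $\mathbb R^n$. This includes a fixed start and the initializations of DEAN and gradient tracking.

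We take the $\Phi_i$'s to be defined everywhere. A Hessian inverse can be cut off smoothly away from the range allowed in $\mathcal F$. Thus DEAN with fixed $C^3$ link functions is a smooth method with $p=2$, $m=0$, and $\delta=1$.

A method *solves an instance linearly* if, for some $C>0$ and $\rho\in(0,1)$ that may depend on the instance,
$$\|\mathbf z^{k+1}-\mathbf z^k\|+\max_i\|x_i^k-x^*\|\le C\rho^k\qquad\forall k\ge0.\tag{3}$$
In particular, any auxiliary variables must converge as well.

## III. A Phase-Coded Accelerated Gradient Method

In this section we construct a method (2) with $p=1$, $\delta=1$, and $m=0$. We assume $N\ge4$ and $n\ge2$, and treat $n=1$ in Remark 1. The aim is to carry out Nesterov's iteration [16],
$$a^+=y-\frac1L\nabla f(y),\qquad y^+=a^++\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(a^+-a).\tag{4}$$

A node without memory can report its gradient only by moving its estimate. These moves must shrink to zero, although $\nabla f_i(x^*)$ is generally nonzero. Reporting a scaled-down gradient would force the receiver to apply an unbounded gain.

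To see the way around this, consider one coordinate, and suppose that $\|y-x^*\|\le s$. Let $g_i$ be that coordinate of $\nabla f_i(y)$. However large $g_i$ is, the number $\exp(\mathrm ig_i/(Ls))$ can be displayed by a planar move of length at most $s$. The product of these numbers has argument $\sum_ig_i/(Ls)\in[-1,1]$, so it determines the sum exactly. Encoding and decoding are both Lipschitz, uniformly in $s$.

### A. A Scheduled Version

We first allow the update to depend on the round. Node $i$ stores one vector $u_i\in\mathbb R^n$.

Fix a connected set of four nodes, called the *core*, and a spanning tree of it. The *depth* of a node is its distance from the core. Each node $i$ outside the core chooses a parent $i'$ of depth one less, and is called a *child* of $i'$. For a core node $i$, let $i'$ be one of its neighbors in the core tree. These links and the core tree form a spanning tree of $\mathcal G$. Color its nodes with two colors so that $i$ and $i'$ always differ.

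The four vectors in the core are treated as movable registers $Y,A,E,B$. Neighbors can swap their vectors in one round, and at most six swaps produce any arrangement of the registers. Some core node has two core neighbors. Hence an assignment involving at most three registers takes at most seven rounds. Fix two core nodes as the homes of $Y$ and $A$.

Let $h=\lfloor n/2\rfloor$, and identify $\mathbb C^h$ with the first $2h$ coordinates of $\mathbb R^n$. Products in $\mathbb C^h$ are entrywise. Partition $\{1,\dots,n\}$ into three possibly empty sets $S_1,S_2,S_3$ of size at most $h$. For a scale $s>0$ and one of these sets $S$, put $\tau=s/\sqrt n$ and define three maps:

- $\omega(g)\in\mathbb C^h$ lists the numbers $\exp(\mathrm ig_j/(Ls))$, $j\in S$, padded with ones.
- $\operatorname{sat}:\mathbb R^n\to\mathbb C^h$ keeps the first $2h$ coordinates and projects each complex entry onto the closed unit disc.
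- $\psi$ clips a real number to $[-\sin1,\sin1]$ and then applies $\arcsin$. It acts entrywise on vectors.

Node $i$ *absorbs* a set $\mathcal A$ of its neighbors by performing
$$u_i\leftarrow u_i+\tau\,\omega(\nabla f_i(u_i))\prod_{j\in\mathcal A}\operatorname{sat}\Big(\frac{u_j-u_i}{\tau}\Big).\tag{5}$$
An empty product equals $(1,\dots,1)$. In each round below, nodes that are not mentioned keep their vectors.

**Algorithm 1 (one epoch at scale $s$).**

1. Set $E\leftarrow Y$.
2. For $S=S_1,S_2,S_3$, make the following pass.
   - (a) For each core node $i$ in turn, move $Y$ to $i$ and let the children of $i$ copy it.
   - (b) For $d=2,\dots,D$, the nodes of depth $d$ copy their parents.
   - (c) For $d=D,\dots,1$, and for each color in turn, the nodes of depth $d$ and that color absorb their children.
   - (d) Set $B\leftarrow Y+\tau(1,\dots,1)$, where $(1,\dots,1)\in\mathbb C^h$.
   - (e) For each core node $i$ in turn, move $Y$ to $i$ and $B$ to $i'$. In one round, $i$ absorbs its children together with $i'$, while $i'$ copies $i$. Afterwards $B$ is at $i$ and $Y$ is at $i'$.
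   - (f) Subtract from the coordinates $S$ of $E$ the first $|S|$ entries of $s\,\psi(\operatorname{Im}\operatorname{sat}((B-Y)/\tau))$.
3. Set $Y\leftarrow E+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(E-A)$ and then $A\leftarrow E$. Move $Y$ and $A$ to their homes.

A pass takes at most $3D+70$ rounds, and Steps 1 and 3 together take at most $28$. We add idle rounds so that an epoch has exactly $P=9(D+30)$ rounds. In every round, the nodes that use their gradients all have the same color.

**Remark 1.** For $n=1$, let $\operatorname{sat}$ clip to $[-1,1]$, work with real numbers, and make $N$ passes. Pass $l=0,\dots,N-1$ uses
$$\omega(g)=\cos\Big(\frac g{Ls}+\frac{(2l-1)\pi}{2N}\Big),$$
and replaces (f) by $E\leftarrow E+(-1)^l(B-Y)/N$. Before Step 3, set $E\leftarrow Y-s\,\psi(2^{N-1}(E-Y)/s)$. In this case we take $P=3N(D+30)$.

### B. Removing the Schedule

The nodes will read the round number from the size of their disagreement. Put
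$$\beta=\exp\Big(-\frac1{2P\sqrt\kappa}\Big),\qquad s_t=\beta^{tP},\qquad\eta=\frac{1-\beta}4,\qquad c_\ell=\frac{20\beta^\ell}{\eta}.$$

Index the scheduled rounds by all integers $\ell$. Round $\ell$ belongs to epoch $t=\lfloor\ell/P\rfloor$, which runs at scale $s_t$. Write its update as $u_i\leftarrow\Psi_i^\ell(\mathbf u,\nabla f_i(u_i))$.

For each $\ell$, choose a color that contains all nodes using their gradients in that round. Set $o_i^\ell=0$ for nodes of this color and $o_i^\ell=c_\ell e_1$ for the others. Finally, let
$$\chi_\ell(r)=\max\Big\{0,\ \min\Big\{1,\ 2-\frac{|r-c_\ell|}{\eta c_\ell}\Big\}\Big\}.$$
Since $\beta(1+2\eta)\le1-2\eta$, at most one $\chi_\ell(r)$ is nonzero for any $r$.

The *Phase-Coded Accelerated Gradient* (PCAG) method is
$$x_i^{k+1}=x_i^k+\sum_{\ell\in\mathbb Z}\chi_\ell\big(|e_1^T(x_i^k-x_{i'}^k)|\big)\,\operatorname{Proj}_{2c_\ell}\Big(\Psi_i^\ell\big(\mathbf x^k-\mathbf o^\ell,\nabla f_i(x_i^k)\big)+o_i^{\ell+1}-x_i^k\Big).\tag{6}$$
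The right-hand side is a fixed function of $x_i^k$, the estimates of the neighbors of $i$, and $\nabla f_i(x_i^k)$. This function is designed from $\mathcal G$, $n$, $\mu$, and $L$.

Given guesses $\hat x_i$ and a known $R>0$ with $\|\hat x_i-x^*\|\le R$ for all $i$, the initialization is
$$x_i^0=\hat x_i+o_i^{t_0P},\qquad t_0=\max\{t\in\mathbb Z:\ s_t\ge4\sqrt\kappa R\}.\tag{7}$$

**Remark 2.** Some restriction on the initial state is unavoidable, by an argument of [8]. Suppose that a continuous update with $m=0$ and $\delta=1$ converges to the optimum of every instance in $\mathcal F$ from some start. Then $[x^*;\dots;x^*]$ is a fixed point. Any point can be made optimal by adding a linear function to an objective that $\Phi_i$ does not read. Hence every consensus state is a fixed point for every instance.

## IV. Convergence Analysis

We analyze PCAG through the usual Lyapunov function of (4),
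$$V(a,y)=\Big(\tfrac2\mu\big(f(a)-f(x^*)\big)+\|y+\sqrt\kappa(y-a)-x^*\|^2\Big)^{1/2}.$$

**Lemma 1 (Effect of one epoch).** *Suppose Assumption 1 holds. Let an epoch at scale $s$ start with $Y=y$, $A=a$, $V(a,y)\le s$, and $\|u_i-x^*\|\le4s$ for all $i$. Then it ends with $Y=y^+$ and $A=a^+$ as in (4), and*
$$V(a^+,y^+)\le\sqrt{1-1/\sqrt\kappa}\;s.$$
*Moreover, every $u_i$ stays within $4s$ of $x^*$ and ends within $2s$ of $x^*$.*

*Proof:* See Appendix A.

**Theorem 1 (Accelerated exact convergence without memory).** *Let $N\ge4$. Let $P=9(D+30)$ if $n\ge2$, and $P=3N(D+30)$ if $n=1$.*

*(a) The update (6) is globally Lipschitz as a function of the estimates and the gradient.*

*(b) Under Assumption 1 and the initialization (7),*
$$\max_i\|x_i^k-x^*\|\le4480\,P\kappa R\,\exp\Big(-\frac k{2P\sqrt\kappa}\Big)\qquad\forall k\ge0.\tag{8}$$

*(c) Suppose also that each $\nabla f_i$ is $L'$-Lipschitz. There is $c>0$, depending only on $\mathcal G,n,\mu,L,L'$, such that (8) remains true when arbitrary errors of norm at most $cR\beta^k$ are added to the right-hand side of (6).*

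*Proof:* See Appendix B.

By part (c), accuracy $\epsilon$ is still reached when every estimate is rounded to a grid of spacing proportional to $\epsilon$. A node then stores $\log_2(R/\epsilon)+O(1)$ bits per coordinate, with the $O(1)$ term independent of $R$ and $\epsilon$. The leading term is the number of bits needed to write down the answer. Thus PCAG does not obtain its memory by packing two full-precision numbers into one.

The next result shows that slightly more regularity makes exact linear convergence without memory impossible for generic problems.

**Theorem 2 (Memory required by smooth updates).** *Consider a method of Section II-C, of any finite order, whose maps $\Phi_i$ are smooth. If*
$$m<n\Big(\frac N\delta-1\Big),\tag{9}$$
*then the instances that it solves linearly, in the sense of (3), form a meagre subset of $\mathcal F$.*

*Proof:* See Appendix C.

The theorem applies to every smooth method with $m=0$ and $\delta<N$. Exceptional instances do exist, as DEAN shows on quadratics. On the other hand, PCAG with $\hat x_i=0$ solves linearly every instance in the nonempty open set $\{\mathbf f\in\mathcal F:\|x^*\|<R\}$. Therefore smoothness cannot be replaced by Lipschitz continuity.

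For $\delta=1$, the count in (9) is attained by the classical primal–dual gradient method on a rooted spanning tree. Each non-root node $i$, with parent $i'$, stores $w_i\in\mathbb R^n$, and we set $w_i=0$ at the root:
$$x_i^{k+1}=x_i^k-\zeta\Big(\nabla f_i(x_i^k)+w_i^k-\sum_{j:\,j'=i}w_j^k\Big),\qquad w_i^{k+1}=w_i^k+\zeta(x_i^k-x_{i'}^k).\tag{10}$$

**Proposition 1 (Tightness).** *For sufficiently small $\zeta>0$, the smooth method (10), which has $\delta=1$ and $m=n(N-1)$, solves every instance in $\mathcal F$ linearly.*

*Proof:* See Appendix D.

**Corollary 1 (Trade-off between speed and accuracy).** *Consider a family of methods of Section II-C with the same order, state dimensions, and initialization, all satisfying (9) with the same $\delta$. Suppose that for some $\alpha\in(0,1]$ their updates are uniformly bounded in the $C^{1,\alpha}$ norm on each compact set. Fix a nonempty open set $\mathcal O\subseteq\mathcal F$, $C>0$, and $\rho\in(0,1)$. Then there is $\epsilon>0$ such that no member of the family satisfies, for all instances in $\mathcal O$,*
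$$\|\mathbf z^{k+1}-\mathbf z^k\|\le C\rho^k\quad\forall k\ge0,\qquad\lim_{k\to\infty}\max_i\|x_i^k-x^*\|\le\epsilon.$$

*Proof:* See Appendix E.

DEAN with fixed $C^3$ link functions and bounded step-sizes is such a family. So is any uniformly smooth modification of it that uses higher derivatives at the current estimate.

### A. Comparison with Existing Methods and Impossibility Results

**Table I. Storage and exactness of linearly convergent methods.**

| Method | Local computation | Auxiliary scalars | Update | Solution |
|---|---|---|---|---|
| DGD [3] | gradient | $0$ | smooth | inexact |
| NN [4] | gradient, Hessian | $0$ | smooth | inexact |
| DEAN [1], quadratic links | Hessian | $0$ | smooth | inexact in general |
| Dual ascent [11] | inversion of $\nabla f_i$ | $0$ | not of finite order | exact |
| EXTRA [6], DIGing [7] | gradient | at least $nN$ | smooth | exact |
| Primal–dual method (10) | gradient | $n(N-1)$ | smooth | exact |
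| PCAG | gradient | $0$ | Lipschitz | exact |

Dual ascent needs no auxiliary memory because its multiplier equals $\nabla f_i(x_i)$. Written in the variables $x_i$, it is a ZGS iteration with exact local solves. This shows that the finite order in Theorem 2 is also essential.

The closest predecessors of Theorem 2 are [8] and [14, Corollary 6]. Theorem 2 allows general nonlinear updates, derivatives of any order, and a problem-dependent start, and for $\delta=1$ it gives the exact memory requirement. It asks for more regularity than [8], and Theorem 1 shows that continuity would not suffice in this setting. Because of DEAN, no proof that tests only quadratic objectives could give the result. Olshevsky and Tsitsiklis [15] raised a related question about the role of smoothness in their lower bound for memoryless averaging.

Scaman et al. [11] run (4) over a spanning tree. They also show that, in infinite dimension, order $D\sqrt\kappa\log(1/\epsilon)$ rounds are necessary for linear-span methods with any amount of memory. PCAG matches this order as $\epsilon\to0$ when $n\ge2$. Since PCAG is not a linear-span method, this is a benchmark and not a proof of optimality.

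Several ingredients of PCAG have precedents. Phase signaling is used for distributed estimation in [17]. Modular arithmetic is used in [18] to compress messages whose differences are known to be small. Shrinking scales are standard in quantized control [19]. Here these ideas are combined to remove all auxiliary storage, including the round counter, while keeping the update Lipschitz.

## V. Conclusion

For smooth time-invariant methods that evaluate finitely many derivatives at their estimates, send functions of their states, and are initialized as in Section II-C, exact linear convergence of the state costs precisely $n(N-1)$ auxiliary scalars. For Lipschitz methods on at least four nodes, with a designed initial state, it costs none, and for $n\ge2$ an accelerated rate is available as well.

PCAG is an existence result: its constants are large, and it relies on a spanning tree and a distance bound. We have not treated continuously differentiable updates whose derivative is not locally Hölder continuous, methods that query several points per iteration, or Lipschitz updates on two or three nodes.

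## Appendix

### A. Proof of Lemma 1

We first recall the standard estimate for (4). Translate so that $x^*=0$ and $f(x^*)=0$. Put $\lambda=1/\sqrt\kappa$, $g=\nabla f(y)$, and $v=y+(y-a)/\lambda$. Strong convexity and the identity $y=(a+\lambda v)/(1+\lambda)$ give
$$\max\{\|a\|,\|y\|\}\le V(a,y).\tag{11}$$

Let $v^+=y^++(y^+-a^+)/\lambda$. Direct substitution yields
$$v^+=(1-\lambda)v+\lambda y-\frac\lambda\mu g,\qquad\lambda\big((1-\lambda)v+\lambda y\big)=(1-\lambda)(y-a)+\lambda y.$$
Expand $\|v^+\|^2$, and use the convexity of $\|\cdot\|^2$ together with $f(a^+)\le f(y)-\|g\|^2/(2L)$. This gives
$$\tfrac\mu2V(a^+,y^+)^2\le(1-\lambda)\Big[f(y)+g^T(a-y)+\tfrac\mu2\|v\|^2\Big]+\lambda\Big[f(y)-g^Ty+\tfrac\mu2\|y\|^2\Big].$$
The first bracket is at most $\frac\mu2V(a,y)^2$ by convexity. The second is nonpositive by strong convexity. This proves the bound on $V(a^+,y^+)$.

Now let $n\ge2$ and consider a pass. After (a) and (b), every node outside the core holds $y$. By induction on decreasing depth, (c) leaves each such node $i$ with
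$$u_i=y+\tau\prod_j\omega(\nabla f_j(y)),$$
where $j$ ranges over $i$ and its descendants. The map $\operatorname{sat}$ changes none of these products, since their entries have modulus one.

In the same way, (d) and (e) leave $Y=y$ and
$$B=y+\tau\prod_{i\in\mathcal V}\omega(\nabla f_i(y))=y+\tau\,\omega(g).$$
By (11), $\|g\|\le Ls$. Hence (f) subtracts exactly $g_j/L$ from coordinate $j\in S$ of $E$. After the three passes $E=a^+$, and Step 3 completes (4).

For $n=1$, each pass similarly gives $B=y+s\prod_i\omega(\nabla f_i(y))$. We use the identity
$$\sum_{l=0}^{N-1}(-1)^l\prod_{i=1}^N\cos\Big(\phi_i+\frac{(2l-1)\pi}{2N}\Big)=\frac N{2^{N-1}}\sin\Big(\sum_i\phi_i\Big).$$
To verify it, expand each cosine into two exponentials. A term with $r$ negative signs carries the factor $\sum_l e^{-2\pi\mathrm ilr/N}$, which vanishes unless $r\in\{0,N\}$. The two remaining terms give the right-hand side. Thus the passes end with $E=y+2^{1-N}s\sin(g/(Ls))$, and the extra assignment in Remark 1 gives $E=a^+$.

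Finally, apart from swaps, every vector written during the epoch is within $s$ of $y$ or equals $a^+$ or $y^+$. By (11), it is within $2s$ of $x^*$. Every register and every node outside the core is overwritten during the epoch. The last claim of the lemma follows. ∎

### B. Proof of Theorem 1

**Part (a).** At scale $s=1$, each round of Algorithm 1 is globally Lipschitz in the vectors and the gradient argument. Indeed, $\psi$ and $\operatorname{sat}$ are Lipschitz, and (5) adds to $u_i$ a product of bounded Lipschitz maps.

The map at scale $s$ has the form $s\Psi(\mathbf u/s,g/s)$, where $\Psi$ is the map at scale one. Hence all the $\Psi_i^\ell$ share one Lipschitz constant $\Lambda$.

In the $\ell$th term of (6), the projection is bounded by $2c_\ell$ and is $(\Lambda+1)$-Lipschitz. The scalar factor lies in $[0,1]$ and is $\sqrt2/(\eta c_\ell)$-Lipschitz. The term is therefore Lipschitz with constant $\Lambda+1+2\sqrt2/\eta$, independently of $\ell$. When two arguments are compared, at most two terms of the sum are nonzero at either of them. This proves (a).

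**Parts (b) and (c).** Put $\ell_0=t_0P$, and run the scheduled version from $u_i^{\ell_0}=\hat x_i$. For part (c), add the error of iteration $k$ in round $\ell_0+k$. We claim that every epoch $t\ge t_0$ starts under the hypotheses of Lemma 1 with $s=s_t$.

For $t=t_0$, this follows from
$$V(a,y)^2\le\kappa R^2+(1+2\sqrt\kappa)^2R^2\le10\kappa R^2\le s_{t_0}^2.$$
Without errors, the induction step follows from Lemma 1, because
$$\sqrt{1-1/\sqrt\kappa}<\beta^P,\qquad\beta^P\ge e^{-1/2}>0.6.$$

With errors, note that those in epoch $t$ have norm at most $cs_t$. The maps $\mathbf u\mapsto\Psi_i^\ell(\mathbf u,\nabla f_i(u_i))$ have a common Lipschitz constant, and an epoch has $P$ rounds. Hence, for any $\epsilon_0>0$, a sufficiently small $c$ keeps each $u_i$ within $\epsilon_0s_t$ of the error-free epoch with the same start. This holds both before and after each error is added.

The function $V$ is Lipschitz with a constant depending only on $\kappa$, because $\|\nabla f\|^2\le2L(f-f(x^*))$. We can therefore choose $\epsilon_0\le0.4$ so that $V\le\beta^Ps_t=s_{t+1}$ at the end of the epoch. At that time also $\|u_i-x^*\|\le2.4s_t\le4s_{t+1}$. This proves the claim. In both cases, all vectors in epoch $t$ lie within $5s_t$ of $x^*$.

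We next show by induction that
$$\mathbf x^k=\mathbf u^\ell+\mathbf o^\ell,\qquad\ell=\ell_0+k.\tag{12}$$
For $k=0$ this is (7). Suppose it holds for $k$, and let round $\ell$ lie in epoch $t$. Then $\eta c_\ell=20\beta^\ell\ge12s_t$. Since $i$ and $i'$ have different colors,
$$\Big|\,|e_1^T(x_i^k-x_{i'}^k)|-c_\ell\Big|\le10s_t\le\eta c_\ell.$$
Thus $\chi_\ell=1$ at every node, and the other terms of (6) vanish.

If node $i$ uses its gradient in round $\ell$, then $o_i^\ell=0$, so $\nabla f_i(x_i^k)=\nabla f_i(u_i^\ell)$. Otherwise $\Psi_i^\ell$ ignores the gradient. The argument of the projection has norm at most $10s_t+c_\ell\le2c_\ell$, so the projection has no effect. This gives (12) for $k+1$.

It follows that
$$\|x_i^k-x^*\|\le5s_t+c_\ell\le2c_\ell=\frac{40}\eta\,s_{t_0}\beta^k.$$
Since $1/\eta\le16P\sqrt\kappa$ and $s_{t_0}\le7\sqrt\kappa R$, we obtain (8). ∎

### C. Proof of Theorem 2

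Assume that the instances solved linearly do not form a meagre set. We show that $m\ge n(N/\delta-1)$. The main step is that, even at its limit, the update must remain sensitive to every local gradient.

**Step 1: Choice of an instance.** The points $x_i^*$ and $x^*$, and each state $\mathbf z^k$, depend continuously on $\mathbf f\in\mathcal F$. Hence the instances satisfying (3) with given rational $C$ and $\rho$ form a closed set. One of these countably many sets has nonempty interior $\mathcal O$. On $\mathcal O$, the states converge uniformly at rate $\rho$, so their limit $\mathbf z^\infty(\mathbf f)$ is continuous.

Call an instance *strict* if $\theta I\prec\nabla^2f_i\prec\Theta I$ everywhere for all $i$. Strictness on a given closed ball is an open condition. It is also dense, as one sees by taking convex combinations with $\frac{\theta+\Theta}4\|x\|^2$. Thus the non-strict instances form a meagre set. A strict instance stays in $\mathcal F$ when a small multiple of a compactly supported $C^\infty$ function is added to one objective.

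For $k\ge-1$, define
$$Q_k=\{\xi_i,\ x_i^*,\ x_i^l:\ i\in\mathcal V,\ 0\le l\le k\},\qquad\mathcal U_k=\{\mathbf f\in\mathcal F:\ x^*\notin Q_k\},$$
where $Q_{-1}$ consists of the $\xi_i$'s and $x_i^*$'s. Each $\mathcal U_k$ is open. We show by induction that it is dense.

For $k=-1$, pick $\bar x$ close to $x^*$ and different from every $\xi_i$. Add small linear functions to the $f_i$'s so that their gradients at $\bar x$ are nonzero and sum to zero. The new instance has optimum $\bar x$ and belongs to $\mathcal U_{-1}$.

For $k\ge0$, take a strict instance in $\mathcal U_{k-1}$. Add to $f_1$ a small multiple of a compactly supported $C^\infty$ function that vanishes near $Q_{k-1}$ and has nonzero gradient at $x^*$. The local minimizers and the states $\mathbf z^0,\dots,\mathbf z^k$ do not change, so neither does the finite set $Q_k$. The optimum moves by a small nonzero amount, and therefore lies outside $Q_k$. This proves density.

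By Baire's theorem, we may fix a strict instance $\mathbf f\in\mathcal O\cap\bigcap_k\mathcal U_k$. Let $\Phi$ stack the $\Phi_i$'s, and put
$$J(\mathbf z)=(J^pf_i(x_i))_{i\in\mathcal V},\qquad G(\mathbf z)=\Phi(\mathbf z,J(\mathbf z)).$$
Let $A$ be the Jacobian of $G$ at $\mathbf z^\infty=\mathbf z^\infty(\mathbf f)$. Let $B=[B_1\ \cdots\ B_N]$, where $B_j$ is the Jacobian of $\Phi$ with respect to the gradient of node $j$, evaluated at $(\mathbf z^\infty,J(\mathbf z^\infty))$.

**Step 2: Every $B_j$ is injective.** Suppose that $B_ju=0$. We perturb $f_j$ in a region that the method visits only after a late time $K$. Below, $C$ denotes constants independent of $K$, $k$, and the perturbation size $t$. Constants $C_K$ may also depend on $K$.

Choose $r>0$ smaller than the distance from $x^*$ to $Q_K$ and different from every $\|x_j^k-x^*\|$. These distances tend to zero, so there is $r'\in(0,r)$ such that none of them lies in $[r',r]$. Let $b$ be a $C^\infty$ function equal to $1$ for $\|x-x^*\|\le r'$ and to $0$ for $\|x-x^*\|\ge r$. Define $\mathbf f^t$ by replacing $f_j$ with
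$$f_j(x)+t\,b(x)\,u^T(x-x^*).$$
For small $t>0$ we have $\mathbf f^t\in\mathcal O$. By the implicit function theorem,
$$x^*(\mathbf f^t)=x^*-t\,\big(\nabla^2f(x^*)\big)^{-1}u+o(t).\tag{13}$$

Put
$$v^k=\mathbf z^k(\mathbf f^t)-\mathbf z^k(\mathbf f),\qquad d^k=v^{k+1}-Av^k.$$
Then $v^k=0$ for $k\le K$ and $d^k=0$ for $k<K$. We will show that $v^k$ stays too small to account for (13).

*A first bound.* By (3), both trajectories lie in a ball that does not depend on $K$ or $t$. Let $\Lambda\ge2$ be a Lipschitz constant of $G$ on this ball. Then $\|v^{k+1}\|\le\Lambda\|v^k\|+C_Kt$, so $\|v^k\|\le C_Kt\Lambda^k$. Also, (3) gives $\|v^k\|\le\|v^l\|+C\rho^l$ for $k\ge l$. Taking $l=\lceil\log(1/t)/\log(\Lambda/\rho)\rceil$ yields
$$\sup_k\|v^k\|\le C_Kt^\sigma,\qquad\sigma=\frac{\log(1/\rho)}{\log(\Lambda/\rho)}\in(0,1).\tag{14}$$

*Linearization.* Let $\Gamma(\mathbf z,t)$ be the iteration map for $\mathbf f^t$, so that $\Gamma(\cdot,0)=G$. Along the trajectory $\mathbf z^k$ of $\mathbf f$, Hölder continuity gives
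$$\|\partial_{\mathbf z}\Gamma(\mathbf z^k,0)-A\|\le C\rho^{\alpha k}.$$

The function $b$ is constant near every $x_j^k$. If its value there is $0$, then $\partial_t\Gamma(\mathbf z^k,0)=0$. If its value is $1$, the perturbation changes the gradient by $tu$, changes the function value by at most $Ct\rho^k$, and leaves the higher derivatives unchanged. Since $B_ju=0$, in both cases
$$\|\partial_t\Gamma(\mathbf z^k,0)\|\le C\rho^{\alpha k}.$$

The first-order Taylor remainder of $\Gamma$ is at most $C_K(\|v^k\|+t)^{1+\alpha}$. Together with (14), this gives
$$\|d^k\|\le\big(C\rho^{\alpha k}+C_Kt^{\sigma\alpha}\big)\big(\|v^k\|+t\big).\tag{15}$$

*A sharper bound.* Fix $\gamma>1$, independent of $K$ and $t$, such that $\gamma^8\le\rho^{-\sigma\alpha}$ and $A$ has no eigenvalue with modulus in $(1,\gamma]$. In particular, $\gamma^2\rho^\alpha<1$.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $A$ for the eigenvalues of modulus at most $1$ and greater than $\gamma$, respectively. Since $(v^k)$ is bounded and $v^0=0$,
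$$v^k=\sum_{l<k}A^{k-1-l}\Pi_-d^l-\sum_{l\ge k}A^{k-1-l}\Pi_+d^l,$$
where negative powers are taken on the range of $\Pi_+$. Consequently,
$$M:=\sup_k\gamma^{-k}\|v^k\|\le C\sup_{k\ge K}\gamma^{-k}\|d^k\|.$$
For $K$ large and then $t$ small, (15) gives $M\le(M+t)/2$. Hence $\|v^k\|\le t\gamma^k$, and
$$\|d^k\|\le t\gamma^k\big(C\rho^{\alpha k}+C_Kt^{\sigma\alpha}\big).\tag{16}$$

*Displacement of the limit.* Let $T=\lceil2\log t/\log\rho\rceil$. Then $\rho^T\le t^2$ and $\gamma^{2T}\le Ct^{-\sigma\alpha/2}$. By (3) and (16), the vector
$$e:=(A-I)v^T=v^{T+1}-v^T-d^T$$
satisfies $\|e\|\le C_Kt^{1+\sigma\alpha}\gamma^T$.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalue $1$, with $\Pi=0$ if there is no such eigenvalue. Let $A_1$ be the restriction of $A$ to the range of $\Pi$. Its negative powers grow at most polynomially, so $\|A_1^{-k}\|\le C\gamma^k$.

Since $A-I$ is invertible on the kernel of $\Pi$, we have $\|(I-\Pi)v^T\|\le C\|e\|$. For the other component,
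$$\Pi v^T=(I-A_1^{-T})\Pi v^T+A_1^{-T}\Pi v^T=\sum_{k=1}^TA_1^{-k}\Pi e+\sum_{k=K}^{T-1}A_1^{-k-1}\Pi d^k.$$
Here $T$ is a time index or a power, not a transpose. Applying (16), we find
$$\|v^T\|\le Ct(\gamma^2\rho^\alpha)^K+C_Kt^{1+\sigma\alpha/2}.$$

By (3), $\|x^*(\mathbf f^t)-x^*\|\le\|v^T\|+Ct^2$. Divide by $t$, let $t\to0$, and use (13):
$$\big\|\big(\nabla^2f(x^*)\big)^{-1}u\big\|\le C(\gamma^2\rho^\alpha)^K.$$
Letting $K\to\infty$ gives $u=0$.

**Step 3: Counting dimensions.** Select $\operatorname{rank}B$ rows of $B$ that span its row space. Each is nonzero in at most $\delta$ of the $N$ column blocks. By Step 2, each column block is nonzero in at least $n$ of the selected rows. Hence $\operatorname{rank}B\ge nN/\delta$.

The subspace $\{\mathbf u\in\mathbb R^{nN}:\sum_iu_i=0\}$ has codimension $n$. It therefore contains a subspace $\mathcal W$ on which $B$ is injective, with
$$\dim\mathcal W\ge\operatorname{rank}B-n\ge n(N/\delta-1).$$

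For small $\mathbf u\in\mathcal W$, add $u_i^T(x-x^*)$ to each $f_i$. The resulting instance lies in $\mathcal O$ and still has optimum $x^*$. Its limit state $\mathbf z(\mathbf u)$ has all estimates equal to $x^*$, and its auxiliary part $\mathbf w(\mathbf u)\in\mathbb R^m$ is continuous in $\mathbf u$. Passing to the limit in (2) gives
$$\mathbf z(\mathbf u)=\Phi\big(\mathbf z(\mathbf u),\,J(\mathbf z^\infty)+\hat{\mathbf u}\big),$$
where $\hat{\mathbf u}$ has $u_i$ in the gradient entry of node $i$ and zeros elsewhere.

The map $\Phi$ is continuously differentiable, and $B$ is injective on $\mathcal W$. Hence there is a ball about the origin in $\mathcal W$ on which $\mathbf u\mapsto\Phi(\mathbf z,J(\mathbf z^\infty)+\hat{\mathbf u})$ is injective for every $\mathbf z$ near $\mathbf z^\infty$. For small $\mathbf u$ and $\mathbf u'$, the equality $\mathbf w(\mathbf u)=\mathbf w(\mathbf u')$ therefore forces $\mathbf u=\mathbf u'$. Invariance of domain gives $m\ge\dim\mathcal W$, as required. ∎

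### D. Proof of Proposition 1

We use a standard Lyapunov function with a cross term (cf. [20]). Let $M$ be the signed incidence matrix of the tree, tensored with $I_n$. It is injective, and its range consists of the vectors whose blocks sum to zero. Hence some $\mathbf w^*$ satisfies $M\mathbf w^*=-[\nabla f_1(x^*);\dots;\nabla f_N(x^*)]$.

With $e=\mathbf x-[x^*;\dots;x^*]$ and $d=\mathbf w-\mathbf w^*$, the iteration (10) becomes
$$e^+=e-\zeta(He+Md),\qquad d^+=d+\zeta M^Te,$$
where $H$ depends on $e$ and $\theta I\preceq H\preceq\Theta I$.

Let $W=\|e\|^2+\|d\|^2+2\gamma e^TMd$. Choose $\gamma>0$ so small that $W$ is positive definite and $\gamma(\Theta^2+2\|M\|^2)\le\theta$. Expansion gives
$$\begin{aligned}W^+-W&\le2\zeta\big(-e^THe-\gamma\|Md\|^2-\gamma e^THMd+\gamma\|M^Te\|^2\big)+C\zeta^2W\\&\le-\zeta\big(\theta\|e\|^2+\gamma\|Md\|^2\big)+C\zeta^2W.\end{aligned}$$
Since $M$ is injective, $W$ contracts by a fixed factor when $\zeta$ is small. This implies (3). ∎

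### E. Proof of Corollary 1

Suppose that the two conditions hold for a sequence of members with $\epsilon\to0$. Pass to a subsequence in which each $\Phi_i$ reads the derivatives of a fixed set of nodes. By the Arzelà–Ascoli theorem, a further subsequence converges in $C^1$ on compact sets to a smooth update that satisfies (9).

For each instance and each $k$, the states converge to those of the limiting method. On $\mathcal O$, that method therefore satisfies
$$\|\mathbf z^{k+1}-\mathbf z^k\|\le C\rho^k,\qquad\max_i\|x_i^k-x^*\|\le\frac{C\rho^k}{1-\rho}.$$
The set $\mathcal O$ is not meagre, which contradicts Theorem 2. ∎
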